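# Polynomial Output Distributions of Feedforward Neural Networks: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when the outputs of feedforward neural networks have piecewise polynomial cumulative distribution functions. The property is known for Leaky ReLU networks whose input is uniform on a polytope. We allow any continuous non-affine activation function and any bounded input with infinite support. We prove that all networks have the property if and only if the activation function is piecewise affine and the input distribution is a finite sum of polynomial densities on polytopes of arbitrary dimensions. It suffices to test networks with at most three hidden neurons. We also find the exact maximal degree of the polynomial pieces.

**Keywords:** neural network, output distribution, splines, polytopes, moments

**MSC codes:** 68T07, 60E05, 52B11, 41A15, 44A12

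## 1 Introduction

This paper is concerned with exact expressions for the distribution of $G_L(Z_0)$, where $G_L$ is a feedforward neural network and $Z_0$ is a random vector with known distribution. Such expressions give tail probabilities and quantiles without simulation. Piecewise polynomial expressions are especially convenient, since they are described by finitely many numbers.

Abbas-Turki et al. (2023) prove that, for Leaky ReLU activation and a uniform input on a $d_0$-polytope, the cumulative distribution function $\mathbf F$ of the output is piecewise polynomial of degree at most $d_0$. They observe that their theorem extends to piecewise affine activation functions and to histogram inputs. Histogram inputs are also used in Krapf et al. (2024). The most general exact result known to us is Theorem 3.8 of Kofnov et al. (2025). For ReLU networks and piecewise polynomial input densities, it expresses $\mathbf F$ through integrals of polynomials over simplices. All these works give sufficient conditions, and leave open which activation functions and which input distributions lead to a piecewise polynomial $\mathbf F$.

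We answer this question for the activation function and the input simultaneously. No differentiability or monotonicity is assumed for the former, and no density for the latter. Neither the degree nor the number of pieces of $\mathbf F$ is assumed to be bounded over the networks. One consequence is that, among inputs with a density, the two extensions observed in Abbas-Turki et al. (2023) are the only ones for which their conclusion survives. The sufficiency of our conditions follows from classical spline theory (cf. Curry and Schoenberg (1966); de Boor and Höllig (1982)). The new results are their necessity and the exact degree.

Necessity cannot be read off from linear functions of the input. The uniform distribution on a three-dimensional ball has piecewise polynomial projections in all directions. Among smooth convex bodies, polynomial section functions characterize odd-dimensional ellipsoids (cf. Koldobsky et al. (2017); Agranovsky (2017)). Every complex matrix gives a further example, since the projections of its numerical measure are B-splines (cf. Gallay and Serre (2012)). We show that a hidden layer of two neurons excludes all curved examples.

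Our proofs measure the complexity of a spline by the rank of a Hankel matrix of its moments. This tool is used for polytopes in Gravin et al. (2012), Kohn et al. (2020) and Shapiro (2026), and the related rational moment generating functions are studied in Gravin et al. (2018). Those papers start from a polytope or from a given set of vertices, whereas here the polytopes have to be produced from an arbitrary measure. The idea of obtaining algebraic information on an unknown support from the moments of a Radon transform appears in Boman (2021). In our setting the knots of the projections are algebraic functions of the direction, and a neuron can split the input measure along any hyperplane. We prove that the gradient of each knot must stay on one side of every such hyperplane, which forces the knots to be linear.

Section 2 states the main results as Theorems 2.1 and 2.2 and deduces them from the next three sections. Section 3 studies polynomial densities on polytopes and proves sufficiency. Section 4 proves necessity for the input distribution, and Section 5 for the activation function. Section 6 gives examples. Appendix A contains the facts about Hankel matrices that are used throughout.

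## 2 Output distribution

Let $a:\mathbb R\to\mathbb R$ be the activation function, and let $\mathbf a$ apply it to each coordinate of a vector. For $L\ge2$, a network with hidden widths $(d_1,\dots,d_{L-1})$ is a function $G_L:\mathbb R^{d_0}\to\mathbb R$ given by

$$G_0(x):=x,\qquad G_l:=\mathbf a(W_lG_{l-1}+b_l)\quad(1\le l<L),\qquad G_L:=W_LG_{L-1}+b_L, \tag{2.1}$$

with arbitrary real weights and biases. The input $Z_0$ has distribution $\mu$, and $\mathbf F$ is the cumulative distribution function of $G_L(Z_0)$. We call $a$ *piecewise affine* if every bounded interval is a finite union of intervals on which $a$ is affine.

**Notation 2.1** Measures are finite, real and possibly signed. The image of $\sigma$ under a map $f$ is $f_*\sigma$. Polytopes are convex and may have any dimension. For a polytope $\mathcal P$, the set of vertices is $\mathscr V(\mathcal P)$, and $\lambda_{\mathcal P}$ is the Lebesgue measure of its affine hull restricted to $\mathcal P$; this is a Dirac mass when $\mathcal P$ is a point. The words "negligible" and "almost every" refer to Lebesgue measure, and $z^+:=\max\{z,0\}$.

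**Definition 2.1** *A compactly supported measure $\nu$ on $\mathbb R$ is a spline if $y\mapsto\nu((-\infty,y])$ is a polynomial on each component of the complement of a finite set. Its degree is the largest degree of these polynomials. Its knots are the points in no neighborhood of which this function is a polynomial.*

A piecewise polynomial cumulative distribution function, always understood to have finitely many pieces, is constant on its two unbounded pieces. So $\mathbf F$ is piecewise polynomial exactly when the distribution of $G_L(Z_0)$ is a spline.

**Definition 2.2** *A measure on $\mathbb R^d$ is polyhedral if it can be written as*

$$\sum_{i=1}^n p_i\,\lambda_{\mathcal P_i} \tag{2.2}$$

*for polytopes $\mathcal P_i$ and polynomials $p_i$. Its order is the least $N\ge0$ for which there is such an expression with $\dim\mathcal P_i+\deg p_i\le N$ for all $i$.*

**Assumption 2.1** (i) *The function $a$ is continuous and is not affine.*

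(ii) *The support of $\mu$ is infinite.*

(iii) *Either $Z_0$ is bounded, or $|a(z)|\to\infty$ as $z$ tends to at least one of $+\infty$ and $-\infty$.*

For ReLU and Leaky ReLU, part (iii) places no restriction on the input.

**Theorem 2.1** *Under Assumption 2.1, the following statements are equivalent.*

(i) *For every network, $\mathbf F$ is piecewise polynomial.*

(ii) *For every network with at most three hidden neurons, $\mathbf F$ is piecewise polynomial.*

(iii) *The function $a$ is piecewise affine, and $\mathbf F$ is piecewise polynomial for almost every choice of the parameters of a network with one hidden layer of two neurons.*

(iv) *The function $a$ is piecewise affine and the distribution $\mu$ is polyhedral.*

**Proof.** We first check that each statement forces $Z_0$ to be bounded. This is clear for (iv). Each of the others implies that almost every network with hidden width $(2)$ has a bounded output. By Fubini's theorem, for almost every $(w,b)$ there are two such networks that have $a(w\cdot x+b)$ as first neuron and differ only in its output weight. Taking their difference, $a(w\cdot Z_0+b)$ is bounded. Under the second alternative of Assumption 2.1 (iii), it follows that $w\cdot Z_0$ is bounded on one fixed side for almost every $w$. Applying this to $w$ and $-w$, for $w$ in a suitable basis, shows that $Z_0$ is bounded.

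(iv) $\Rightarrow$ (i) follows from Lemma 3.1 (iii) and Theorem 3.1, and (i) $\Rightarrow$ (ii) is trivial.

(ii) $\Rightarrow$ (iii). We must show that $a$ is piecewise affine. Some coordinate of $Z_0$ has an infinite bounded support. After a translation and possibly a change of sign, we get an affine function $\ell$ such that the support of $\ell(Z_0)$ contains a strictly decreasing sequence $t_n\to0$. Choose $z<z'$ with $a(z)\ne a(z')$, and let $b$ be the largest point of $[z,z']$ with $a(b)=a(z)$. The numbers $a(b+t_n)$ converge to $a(b)$ and differ from it for large $n$. Hence $X:=a(\ell(Z_0)+b)$ has infinite support.

By (ii), the distribution of $X$ is a spline. It therefore consists of finitely many atoms and a measure $\rho\,dx$, where $\rho\ge0$ is piecewise polynomial and nonzero. For

$$f(x)=c_1a(w_1x+b_1)+c_2a(w_2x+b_2), \tag{2.3}$$

the variable $f(X)$ is the output of a network with hidden widths $(1,2)$. Its distribution is a spline, and it differs from $f_*(\rho\,dx)$ by finitely many atoms. Theorem 5.1 now shows that $a$ is piecewise affine.

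(iii) $\Rightarrow$ (iv). Since $a$ is piecewise affine and not affine, there are $z_*$ and $\delta>0$ such that

$$a(z_*+u)=a(z_*)+su+s'u^+\quad\text{for }|u|<\delta,\qquad s'\neq0.$$

There is also an open interval $I$ on which $a$ is affine with slope $s''\ne0$. Put $h(x):=\eta\cdot x-c$ and consider the network

$$G(x)=c_1a(z_*+h(x))+c_2a(w\cdot x+b)+c_0 .$$

When $(\eta,c)$ is small, $b\in I$, and $w$ is small, we have on the support of $\mu$

$$G(x)=\xi\cdot x+\varepsilon h(x)^++\text{constant},\qquad \xi:=c_1s\eta+c_2s''w,\quad \varepsilon:=c_1s' .$$

By Fubini's theorem, for almost every small $(\eta,c)$ we can fix $c_0$, $c_2\neq0$ and $b\in I$ so that $G_*\mu$ is a spline for almost every $(w,c_1)$. The map $(w,c_1)\mapsto(\xi,\varepsilon)$ is linear and invertible. So the image of $\mu$ under $\xi\cdot x+\varepsilon h(x)^+$ is a spline for a non-negligible set of $(\xi,\varepsilon)$. Multiplying $(\eta,c)$ by a positive number only rescales $\varepsilon$, so this holds for a dense set of $(\eta,c)$. By Theorem 4.1, $\mu$ is polyhedral. □

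**Theorem 2.2** *Suppose that Assumption 2.1 and the statements of Theorem 2.1 hold, and let $N$ be the order of $\mu$.*

(i) *For every network, $\mu$ has an expression* (2.2) *with $\dim\mathcal P_i+\deg p_i\le N$ and with $G_L$ affine on each $\mathcal P_i$. For any such expression, $\mathbf F$ is a polynomial of degree at most $N$ between adjacent values of*

$$\mathscr O:=\{G_L(v)\mid v\in\mathscr V(\mathcal P_i),\ 1\le i\le n\}\cup\{-\infty,+\infty\}.$$

*The jump of $\mathbf F$ at $y$ is the sum of $\int p_i\,d\lambda_{\mathcal P_i}$ over the indices $i$ such that $G_L\equiv y$ on $\mathcal P_i$.*

(ii) *For almost every $\xi\in\mathbb R^{d_0}$, the distribution of $\xi\cdot Z_0$ has degree exactly $N$. The largest degree of $\mathbf F$ over all networks is equal to $N$.*

**Proof.** Part (i) follows from Lemma 3.1 (iii) and Theorem 3.1. These also show that $\mu$ satisfies the hypothesis of Theorem 4.1. We have $N\geq1$, because the support of $\mu$ is infinite. If the degree of $\xi\cdot Z_0$ were at most $N-1$ for a non-negligible set of $\xi$, then Theorem 4.1 would bound the order of $\mu$ by $N-1$, a contradiction. Finally, a single neuron working on a nonconstant affine piece of $a$ computes $\xi\cdot x$ on the support of $\mu$. □

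**Corollary 2.1** *Let $a$ be continuous and not affine.*

(i) *Suppose that $Z_0$ is bounded and has a density. Then $\mathbf F$ is piecewise polynomial of degree at most $d_0$ for all networks if and only if $a$ is piecewise affine and the density equals, almost everywhere, a finite linear combination of indicator functions of $d_0$-polytopes.*

(ii) *Suppose that $Z_0$ is uniform on a bounded measurable set $D_0$ of positive volume. Then $\mathbf F$ is piecewise polynomial for all networks if and only if $a$ is piecewise affine and $D_0$ is, up to a negligible set, a finite union of $d_0$-polytopes.*

**Proof.** When a polyhedral measure has a density, the terms of (2.2) with $\dim\mathcal P_i<d_0$ add up to zero and can be removed. The order is then at most $d_0$ exactly when the remaining $p_i$ can be taken constant. With Theorems 2.1 and 2.2 this gives (i). For (ii), cut the space by all facet hyperplanes of the remaining polytopes. On each cell the density is a polynomial that takes at most two values almost everywhere, so it is constant. □

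**Remark 2.1** The uniform distribution on a $d_0$-polytope has order $d_0$. In this case Theorem 2.2 (i) gives the degree and the partitioning levels of Theorem 2.1 in Abbas-Turki et al. (2023). The continuity asserted there requires the network to be nonconstant on each of its cells; see Example 6.3.

## 3 Polyhedral measures

Section 3.1 computes images of polyhedral measures and establishes Theorem 3.1. Section 3.2 gives a criterion for a measure to be polyhedral, which is needed in Section 4. Derivatives of measures are taken in the sense of distributions, and the ambient dimension is written $d$.

### 3.1 Images of polyhedral measures

The material of this subsection is classical, and we include the short proofs. If the vector $e$ is parallel to $\mathcal P$, the divergence theorem gives

$$\partial_e(p\lambda_{\mathcal P})=(\partial_ep)\lambda_{\mathcal P}-\sum_{\mathcal F}(e\cdot n_{\mathcal F})\,p\lambda_{\mathcal F}. \tag{3.1}$$

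The sum is over the facets $\mathcal F$ of $\mathcal P$, and $n_{\mathcal F}$ is the outer unit normal within the affine hull of $\mathcal P$ (cf. de Boor and Höllig (1982)). In each nonzero term on the right, dimension plus degree is smaller than $\dim\mathcal P+\deg p$.

**Lemma 3.1** *Let $\sigma$ be polyhedral of order at most $N$.*

(i) *Its restriction to a closed halfspace is polyhedral of order at most $N$.*

(ii) *Its image under an affine map into any Euclidean space is polyhedral of order at most $N$.*

(iii) *Let $G$ be a network with piecewise affine activation function, or a function $\xi\cdot x+\varepsilon(\eta\cdot x-c)^+$. Then $\sigma$ has an expression* (2.2) *with $\dim\mathcal P_i+\deg p_i\le N$ and with $G$ affine on each $\mathcal P_i$.*

**Proof.** We may assume that $\sigma=p\lambda_{\mathcal P}$, and we put $k:=\dim\mathcal P$.

(i) The intersection of $\mathcal P$ with the halfspace is either a $k$-polytope or $\lambda_{\mathcal P}$-null.

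(ii) Identify the affine hull of $\mathcal P$ with $\mathbb R^k$. An affine map is a composition of injective affine maps and deletions of the last coordinate. Injective maps preserve the dimension and the degree. For a deletion, write $\mathcal P=\{(x',t)\mid x'\in\mathcal P',\ \alpha(x')\le t\le\beta(x')\}$. Subdivide $\mathcal P'$ into $(k-1)$-polytopes on which $\alpha$ and $\beta$ are affine. On each of them the image has the density $\int_{\alpha(x')}^{\beta(x')}p(x',t)\,dt$, which is a polynomial of degree at most $\deg p+1$.

(iii) Proceed layer by layer. On a piece where the previous layer is affine, the argument of each neuron is affine and bounded, so it crosses only finitely many breakpoints of $a$. Cutting at the crossings gives finitely many $k$-polytopes with $\lambda_{\mathcal P}$-null overlaps. For the second kind of function, at most one cut is needed. □

**Theorem 3.1** *Let $\sigma$ be given by* (2.2) *with $\dim\mathcal P_i+\deg p_i\le N$, and let $G$ be a continuous real function that is affine on each $\mathcal P_i$. Then $G_*\sigma$ is a spline of degree at most $N$, with knots in $\bigcup_iG(\mathscr V(\mathcal P_i))$. Its mass at $y$ is the sum of $\int p_i\,d\lambda_{\mathcal P_i}$ over the indices $i$ such that $G\equiv y$ on $\mathcal P_i$.*

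**Proof.** It suffices to treat $\nu=G_*(p\lambda_{\mathcal P})$ with $G$ affine. We show by induction on $N$ that $\partial^N\nu$ is supported in $G(\mathscr V(\mathcal P))$. If $G$ is constant on $\mathcal P$, as it is when $N=0$, then $\nu$ is a multiple of a Dirac mass at that value. Otherwise choose $e$ parallel to $\mathcal P$ with $\partial_eG=1$. Then $\partial\nu=G_*\partial_e(p\lambda_{\mathcal P})$, and the induction hypothesis applies to each term of (3.1).

Since $\partial^N\nu$ is the $(N+1)$-th derivative of the distribution function of $\nu$, the first assertion follows. The second holds because the level sets of a nonconstant affine function on $\mathcal P$ are $\lambda_{\mathcal P}$-null. □

### 3.2 A criterion in terms of the Laplace transform

For a compactly supported measure or distribution $\sigma$, let $\widehat\sigma(\zeta):=\int e^{\zeta\cdot x}\,d\sigma(x)$ for $\zeta\in\mathbb C^d$. This entire function determines $\sigma$. Lemma 3.3 is close in spirit to the inversion of rational functions with linear denominators in Brion and Vergne (1999). Its proof uses a box spline (cf. de Boor et al. (1993)).

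**Lemma 3.2** *Let $u$ be a finite sum of distributions $\partial^\alpha(p\lambda_{\mathcal P})$ with*

$$\dim\mathcal P+\deg p-|\alpha|\le N. \tag{3.2}$$

*If $u$ is a measure, then it is polyhedral of order at most $N$.*

**Proof.** We use induction on the largest dimension $k$ of the polytopes. Group the $k$-polytopes according to their affine hulls $A$. For each $A$, take orthonormal coordinates $(x',x'')$ in which $A=\{x''=0\}$. Equation (3.1) removes all derivatives in $x'$ from the terms on these polytopes, and it preserves (3.2). Thus

$$u=\sum_A\sum_\alpha\partial_{x''}^\alpha\sigma_{A,\alpha}+u' .$$

Here $\sigma_{A,\alpha}$ is a sum of terms $p\lambda_{\mathcal P}$ on $k$-polytopes in $A$, with $k+\deg p\le N+|\alpha|$. The distribution $u'$ is a sum as in the statement with polytopes of dimension less than $k$, and is zero if $k=0$.

Fix $A$. Let $\Omega$ be the complement of the other affine hulls and of the polytopes occurring in $u'$. It is open and contains almost every point of $A$. On $\Omega$, the measure $u$ is supported in $A$, so it annihilates the test functions that vanish on $A$. For $\alpha\ne0$, apply it to $\varphi(x')(x'')^\alpha\chi(x'')$, where $\varphi$ is supported in $A\cap\Omega$ and $\chi$ is a cutoff with small support that equals one near zero. This gives $\int\varphi\,d\sigma_{A,\alpha}=0$. Hence $\sigma_{A,\alpha}=0$ for all $\alpha\neq0$.

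It follows that $u'=u-\sum_A\sigma_{A,0}$ is a measure, and the induction hypothesis applies to it. □

**Lemma 3.3** *Let $\sigma$ be a compactly supported measure on $\mathbb R^d$. Suppose that, for all $\xi\in\mathbb R^d$,*

$$\prod_{i=1}^M(e_i\cdot\xi)\ \widehat\sigma(\xi)=\sum_{v\in V}R_v(\xi)e^{v\cdot\xi}, \tag{3.3}$$

*where $V\subset\mathbb R^d$ is finite, the vectors $e_i\in\mathbb R^d$ are nonzero, and every monomial of the real polynomials $R_v$ has degree at least $M-N$. Then $\sigma$ is polyhedral of order at most $N$.*

**Proof.** After changing signs, we may assume that $\theta\cdot e_i>0$ for all $i$ and some vector $\theta$. For $T>0$, let $\beta$ be the image of Lebesgue measure on $[0,T]^M$ under $s\mapsto\sum_is_ie_i$. By Lemma 3.1 (ii), it is polyhedral of order at most $M$, and

$$\widehat\beta(\xi)=\prod_{i=1}^M\frac{e^{Te_i\cdot\xi}-1}{e_i\cdot\xi}.$$

Let $\beta_v$ be its translate by $v$, and put $u:=\sum_vR_v(-\partial)\beta_v$. This is a sum of terms satisfying (3.2). By (3.3),

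$$\widehat u(\xi)=\widehat\sigma(\xi)\prod_{i=1}^M\left(e^{Te_i\cdot\xi}-1\right).$$

So $u$ is the signed sum of the translates of $\sigma$ by the vectors $T\sum_{i\in S}e_i$, for $S\subset\{1,\dots,M\}$. In particular $u$ is a measure, and by Lemma 3.2 it is polyhedral of order at most $N$.

For large $T$, some halfspace $\{\theta\cdot x\le c\}$ contains the support of $\sigma$ and misses all the translates with $S\ne\emptyset$. The restriction of $u$ to it is $(-1)^M\sigma$, and Lemma 3.1 (i) concludes the proof. □

## 4 Input distributions

This section proves Theorem 4.1. Section 4.1 studies a measure whose projections are all splines, and relates the knots to the support. Section 4.2 uses one nonlinear neuron to show that the knots are linear in the direction. The Hankel rank $r_N$ and the numbers $u_k$ are defined in Appendix A.

### 4.1 Knots as algebraic functions of the direction

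**Notation 4.1** For a compactly supported measure $\sigma$ on $\mathbb R^d$, let $\sigma_\xi$ be its image under $x\mapsto\xi\cdot x$. Given $N$, we write $u_k(\xi):=u_k(\sigma_\xi)$. This is a polynomial in $\xi$, so it is also defined at complex points $\zeta$. We put

$$E_\zeta(t):=t^N\widehat\sigma(t\zeta)=\sum_{k\ge0}u_k(\zeta)\frac{t^k}{k!}. \tag{4.1}$$

A statement holds for *generic* $\xi$ if it holds outside the zero set of a nonzero polynomial.

**Lemma 4.1** (i) *If $\sigma_\xi$ is a spline of degree at most $N$ for a non-negligible set of $\xi$, then $r_N(\sigma_\xi)$ is bounded on $\mathbb R^d$. In particular, every $\sigma_\xi$ is a spline of degree at most $N$.*

(ii) *If $\sigma_\xi$ is a spline for a non-negligible set of $\xi$, then* (i) *applies for some $N$.*

**Proof.** The set $\{\xi\mid r_N(\sigma_\xi)\le r\}$ is defined by the vanishing of minors, which are polynomials in $\xi$. It is therefore either negligible or all of $\mathbb R^d$. Take the countable union over $r$ for (i), and over $N$ and $r$ for (ii), and use Lemma A.1. □

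When Lemma 4.1 applies we say that $\sigma$ *has spline projections*. Fix such a $\sigma$ and a corresponding $N$, and let $r$ be the maximum of $r_N(\sigma_\xi)$.

By Lemma A.1, the determinant of $(u_{i+j}(\xi))_{0\le i,j<r}$ is not identically zero. Where it does not vanish, the rank is $r$, and the coefficients of the polynomial $q_{\sigma_\xi}$ are determined by the first $r$ equations of (A.2). By Cramer's rule they are rational functions of $\xi$. We obtain a polynomial

$$Q_\sigma\in\mathbb R(\xi)[y],$$

monic of degree $r$, such that $Q_\sigma(\xi,\cdot)=q_{\sigma_\xi}$ for generic $\xi$. Its roots are then real, and they are exactly the knots of $\sigma_\xi$.

The product of the distinct monic irreducible factors of $Q_\sigma$ has a nonzero discriminant. By the implicit function theorem, in a complex neighborhood of a generic real point $\xi_0$ we can write

$$Q_\sigma(\zeta,y)=\prod_{j=1}^n(y-\kappa_j(\zeta))^{m_j}.$$

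The functions $\kappa_j$ are holomorphic, take distinct values, and are real at real points. We call them the *branches* of $Q_\sigma$.

**Lemma 4.2** *For $\zeta$ near a generic real point $\xi_0$ and for all $t\in\mathbb C$,*

$$E_\zeta(t)=\sum_{j=1}^n\sum_{k=0}^{m_j-1}C_{jk}(\zeta)\,t^ke^{t\kappa_j(\zeta)}. \tag{4.2}$$

*The product of each $C_{jk}$ with $\prod_{i<l}(\kappa_l-\kappa_i)^{m_im_l}$ is a real polynomial in $\zeta,\kappa_1,\dots,\kappa_n$. Moreover, $C_{j,m_j-1}(\xi_0)\ne0$ for every $j$.*

**Proof.** The equations (A.2) are identities between rational functions of $\xi$, so they also hold at $\zeta$. By (4.1) they say that $Q_\sigma(\zeta,d/dt)E_\zeta=0$, which gives (4.2).

The coefficients are determined by the initial values $u_0(\zeta),\dots,u_{r-1}(\zeta)$ through a confluent Vandermonde system. Its entries are polynomials in the $\kappa_j$, and its determinant is a nonzero constant times $\prod_{i<l}(\kappa_l-\kappa_i)^{m_im_l}$. Cramer's rule gives the second assertion.

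If some $C_{j,m_j-1}(\xi_0)$ vanished, then $E_{\xi_0}$ would solve a constant-coefficient equation of order $r-1$. The numbers $u_k(\xi_0)$ would satisfy (A.2) for a monic polynomial of degree $r-1$, contrary to Lemma A.1. □

The next lemma is a form of the familiar duality between the singularities of a measure and those of its Radon transform.

**Lemma 4.3** *If $\sigma$ has spline projections and is supported in $\{\eta\cdot x\le c\}$, then every branch of $Q_\sigma$ at a generic real point $\xi_0$ satisfies $\eta\cdot\nabla\kappa_j(\xi_0)\le c$.*

**Proof.** Put $\gamma_j:=\eta\cdot\nabla\kappa_j(\xi_0)\in\mathbb R$, and suppose that $\gamma:=\max_j\gamma_j>c$. For real $\tau\to+\infty$, set

$$t:=\mathrm i\tau,\qquad s:=\tau^{1/3},\qquad\zeta:=\xi_0+\frac st\,\eta .$$

Then $\zeta\to\xi_0$ and $t\zeta=\mathrm i\tau\xi_0+s\eta$. The assumption on the support gives

$$|E_\zeta(t)|\le\|\sigma\|\,\tau^Ne^{sc}, \tag{4.3}$$

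where $\|\sigma\|$ is the total variation. Taylor's formula gives $t\kappa_j(\zeta)=\mathrm i\tau\kappa_j(\xi_0)+s\gamma_j+O(\tau^{-1/3})$. So the $j$-th inner sum of (4.2) equals

$$\left(C_{j,m_j-1}(\xi_0)+o(1)\right)t^{m_j-1}e^{s\gamma_j}e^{\mathrm i\tau\kappa_j(\xi_0)} .$$

Let $m$ be the largest $m_j$ among the indices with $\gamma_j=\gamma$, and let $J:=\{j\mid\gamma_j=\gamma,\ m_j=m\}$. Divide (4.2) by $t^{m-1}e^{s\gamma}$. Since $e^{-\delta s}$ decays faster than any power of $\tau$ when $\delta>0$, the bound (4.3) yields

$$\sum_{j\in J}C_{j,m-1}(\xi_0)\,e^{\mathrm i\tau\kappa_j(\xi_0)}\longrightarrow0 .$$

The frequencies are real and distinct. Hence the mean square of this sum over $[0,T]$ tends to $\sum_{j\in J}|C_{j,m-1}(\xi_0)|^2$ as $T\to\infty$. That limit is positive by Lemma 4.2, a contradiction. □

### 4.2 Linear knots

**Theorem 4.1** *Let $\mu$ be a compactly supported measure on $\mathbb R^d$. Suppose that, for every $(\eta,c)$ in a dense subset of $(\mathbb R^d\setminus\{0\})\times\mathbb R$, the image of $\mu$ under*

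$$x\mapsto\xi\cdot x+\varepsilon(\eta\cdot x-c)^+$$

*is a spline for a non-negligible set of $(\xi,\varepsilon)\in\mathbb R^{d+1}$. Then $\mu$ is polyhedral. If moreover $\mu_\xi$ has degree at most $N$ for a non-negligible set of $\xi$, then the order of $\mu$ is at most $N$.*

**Proof.** *Splitting along a hyperplane.* Fix $(\eta,c)$ in the dense subset, and put $h(x):=\eta\cdot x-c$. By Lemma 4.1, the image of $\mu$ under $x\mapsto(x,h(x)^+)$ has spline projections. So do all its linear images. Two of them are $\mu$ and

$$\sigma^-:=\Phi_*\mu,\qquad\text{where }\Phi(x):=x-h(x)^+\frac{\eta}{\|\eta\|^2}.$$

The difference $\sigma^+:=\mu-\sigma^-$ has spline projections as well. The map $\Phi$ fixes every point of $\{h\le0\}$ and sends $\{h>0\}$ into $\{h=0\}$. Therefore

$$\mu=\sigma^-+\sigma^+,\qquad\operatorname{supp}\sigma^-\subset\{h\le0\},\qquad\operatorname{supp}\sigma^+\subset\{h\ge0\}. \tag{4.4}$$

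Now fix any $N$ such that $\mu_\xi$ has degree at most $N$ for a non-negligible set of $\xi$, and define $Q_\mu$ with this $N$. We prove that $\mu$ is polyhedral of order at most $N$.

*The branches of $Q_\mu$ are linear.* Let $\Pi$ be a monic irreducible factor of $Q_\mu$. Let $\kappa$ be a branch of $Q_\mu$ that is a root of $\Pi$, defined on a small real ball $B$.

Consider any of the splittings (4.4). Each knot of $\mu_\xi$ is a knot of $\sigma^-_\xi$ or of $\sigma^+_\xi$. So $\Pi(\xi,\cdot)$ and $Q_{\sigma^-}(\xi,\cdot)Q_{\sigma^+}(\xi,\cdot)$ have a common root for generic $\xi$. By Bézout's identity they cannot be coprime in $\mathbb R(\xi)[y]$, and so $\Pi$ divides $Q_{\sigma^-}$ or $Q_{\sigma^+}$.

In the first case, $\kappa$ coincides with a branch of $Q_{\sigma^-}$ near each generic point of $B$. Lemma 4.3 and continuity give $\eta\cdot\nabla\kappa\le c$ on all of $B$. In the second case, the same argument with $(-\eta,-c)$ gives $\eta\cdot\nabla\kappa\ge c$ on all of $B$.

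Thus no hyperplane of our dense family strictly separates two points of $\nabla\kappa(B)$. Any two distinct points are strictly separated by a nonempty open set of hyperplanes. Hence $\nabla\kappa$ is a constant vector $v$, and $\kappa(\xi)=v\cdot\xi+c_0$ on $B$.

The rational function $\Pi(\xi,v\cdot\xi+c_0)$ vanishes on $B$, hence identically. By irreducibility, $\Pi=y-v\cdot\xi-c_0$. For generic $\xi$, the number $v\cdot\xi+c_0$ is then a knot of $\mu_\xi$, so it is $O(\|\xi\|)$. Letting $\xi\to0$ shows that $c_0=0$. We conclude that

$$Q_\mu(\xi,y)=\prod_{v\in V}(y-v\cdot\xi)^{m_v}$$

for a finite set $V\subset\mathbb R^d$.

*The Laplace transform.* Order $V$ arbitrarily, and let

$$D(\xi):=\prod_{v<v'}\big((v'-v)\cdot\xi\big)^{m_vm_{v'}} .$$

This is a product of, say, $M$ nonzero linear forms. By Lemma 4.2, the expansion (4.2) holds near a generic point with $\kappa_v(\xi)=v\cdot\xi$, and each $DC_{vk}$ is a polynomial.

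From (4.1) we have $E_{s\xi}(t)=s^{-N}E_\xi(st)$. Comparing coefficients in (4.2) gives $C_{vk}(s\xi)=s^{k-N}C_{vk}(\xi)$ for real $s$ near one. So $DC_{vk}$ is zero or homogeneous of degree $M+k-N\ge M-N$. Setting $t=1$ in (4.2), we find

$$D(\xi)\widehat\mu(\xi)=\sum_{v\in V}\Big(\sum_kD(\xi)C_{vk}(\xi)\Big)e^{v\cdot\xi}$$

on an open set, and therefore everywhere by analyticity. Lemma 3.3 completes the proof. □

## 5 Activation functions

This section proves Theorem 5.1. Since $a$ is only continuous, the main task is to find one interval on which it is differentiable and nonconstant. The following assumption is in force throughout.

**Assumption 5.1** *The function $a$ is continuous and nonconstant. The function $\rho\ge0$ is compactly supported, piecewise polynomial and not zero almost everywhere. The measure $f_*(\rho\,dx)$ is a spline for every $f$ of the form* (2.3).

**Notation 5.1** The convex hull of the support of $\rho$ is $K$. We fix a nondegenerate compact interval $B$ on which $\rho$ is a strictly positive polynomial. All intervals below are nondegenerate unless they are written by their endpoints.

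**Lemma 5.1** *If $a$ is continuously differentiable on an open interval, then it is affine on that interval.*

**Proof.** Otherwise the interval contains some $[\alpha,\beta]$ on which $a'$ does not vanish and for which $a'(\alpha)\ne a'(\beta)$. Let $f_1$ and $f_2$ be the compositions of $a$ with the two affine bijections from $B$ onto $[\alpha,\beta]$. At the ends of $B$, the ratio $f_1'/f_2'$ takes the distinct values $-a'(\alpha)/a'(\beta)$ and $-a'(\beta)/a'(\alpha)$. For every $c$ strictly between them, $f_1-cf_2$ has a critical point $x_c$ in the interior of $B$. Let $y_c$ be the critical value and let $S_c:=\{x\in B\mid f_1(x)-cf_2(x)=y_c\}$.

Since $f_2$ is injective on $B$, two of the sets $S_c$ share at most one point. So only countably many of them have positive length. Choose $c$ with $S_c$ negligible, and put $f:=f_1-cf_2$. Because $f'(x_c)=0$ and $\rho$ is bounded below on $B$,

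$$\frac1\delta\,f_*(\rho\,dx)\big(\{y\mid 0<|y-y_c|\le\delta\}\big)\longrightarrow\infty\qquad\text{as }\delta\downarrow0 .$$

For a spline this ratio stays bounded, a contradiction. □

**Lemma 5.2** *There is a compact interval $J=[\alpha,\beta]$, with $\alpha<\beta$, such that $a$ is constant on no subinterval of $J$ and the measures*

$$A_t:=a_*\lambda_{[\alpha,t]},\qquad\alpha<t\le\beta,$$

*are splines with a bounded number of knots.*

**Proof.** Map $B$ affinely onto a compact interval on which $a$ is not constant. Every value that $a$ takes on a whole subinterval of it is an atom of the corresponding spline, so there are finitely many such values. By continuity we can choose an open subinterval $I$ on which $a$ avoids them. Then $a$ is constant on no subinterval of $I$.

For a compactly supported piecewise polynomial $g$, let $\nu_g(w,b)$ be the image of $g\,dx$ under $x\mapsto a(wx+b)$. Its moments are continuous in $(w,b)$. The nonempty open set $\{(w,b)\mid w>0,\ wK+b\subset I\}$ is covered by the countably many closed sets $\{r_N(\nu_\rho(w,b))\le r\}$. By Baire's theorem it has a nonempty open subset $U$ on which $r_N(\nu_\rho)$ is bounded, for some $N$.

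Suppose that $r_N(\nu_g)\le r$ on $U$, and let $g'$ be the derivative of $g$ taken piece by piece. The measure

$$\frac{\nu_g(w,b-wh)-\nu_g(w,b)}{h}$$

is the image of $h^{-1}(g(x+h)-g(x))\,dx$ under $x\mapsto a(wx+b)$. As $h\downarrow0$, the latter measure converges, when tested against continuous functions, to $g'\,dx$ plus one atom at each jump of $g$. By Property A.1,

$$r_N(\nu_{g'})\le2r+(N+1)\cdot(\text{number of jumps of }g)\qquad\text{on }U.$$

Differentiate $\rho$ in this way as many times as the largest degree of its pieces. We obtain a nonzero step function

$$g=\sum_{j=0}^n\gamma_j\mathbb 1_{[x_j,\infty)},\qquad\gamma_j\ne0,$$

with distinct $x_j\in K$, such that $r_N(\nu_g)$ is bounded on $U$.

Put $z_j:=wx_j+b$. For $j\ge1$, the map $(w,b)\mapsto(z_0,z_j)$ is a linear bijection that sends $U$ into $I\times I$. By the choice of $I$, the condition $a(z_j)\ne a(z_0)$ defines a dense open subset of $U$. Fix $(w,b)\in U$ satisfying all these conditions. For $t>0$,

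$$w\big(\nu_g(w,b)-\nu_g(w,b+t)\big)=\sum_{j=0}^n\gamma_j\,a_*\lambda_{[z_j,z_j+t]}. \tag{5.1}$$

For $0<t\le\delta$ with $\delta$ small, the left side has bounded Hankel rank. It is thus a spline with a bounded number of knots. If $\delta$ is small enough, the term $j=0$ on the right is supported in a closed interval that is disjoint from the supports of the other terms. That term is therefore itself a spline, and its knots are among those of (5.1). Take $J:=[z_0,z_0+\delta]\subset I$. □

**Lemma 5.3** *The function $a$ is affine and nonconstant on some interval.*

**Proof.** In Lemma 5.2, choose $t_0\in(\alpha,\beta]$ such that $A_{t_0}$ has the largest number of knots. Let $W$ be an open interval around $a(t_0)$ that contains no knot of $A_{t_0}$, except possibly $a(t_0)$. Let $J'\subset(\alpha,\beta]$ be a compact interval containing $t_0$, with $a(J')\subset W$.

For $t\in J'$, the difference $A_t-A_{t_0}$ is supported in a compact subset of $W$. So $A_t$ and $A_{t_0}$ have the same knots outside $W$. By maximality, $A_t$ has at most one knot in $W$.

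For $t<t'$ in $J'$, the positive measure $A_{t'}-A_t$ has support $a([t,t'])$, a nondegenerate interval in $W$. Both ends of this interval are knots of the difference, so each is a knot of $A_t$ or of $A_{t'}$. It follows that every $A_t$ with $t\in J'$ has exactly one knot $\kappa(t)$ in $W$. Moreover, for $t\neq t'$, the points $\kappa(t)$ and $\kappa(t')$ are the two ends of the image under $a$ of the segment between $t$ and $t'$. Letting $t'\to t$ gives $\kappa(t)=a(t)$. Hence $a$ is injective on $J'$, and so strictly monotone there.

On $a(J')$, the distribution function of the spline $a_*\lambda_{J'}$ is $\pm(a|_{J'})^{-1}$ plus a constant. This inverse is thus a polynomial with nonvanishing derivative on some subinterval. Therefore $a$ is continuously differentiable and nonconstant on some open interval, and Lemma 5.1 applies. □

**Theorem 5.1** *Under Assumption 5.1, the function $a$ is piecewise affine.*

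**Proof.** Let $J$ be any compact interval. Choose $w\neq0$ and $b$ with $wB+b=J$, and put $f(x):=a(wx+b)$. By Lemma 5.3, one neuron computes a nonconstant affine function of $x$ on $K$. So every function $\xi_1x+\xi_2f(x)$ agrees on $K$, up to an additive constant, with a function of the form (2.3).

Consequently, the image $\sigma$ of $\rho\,dx$ under $x\mapsto(x,f(x))$ has spline projections. By Lemma 4.1 there are $N$ and $r$ such that $r_N(\sigma_{(1,\varepsilon)})\le r$ for all $\varepsilon$. For any polynomial $p$,

$$\frac{d}{d\varepsilon}\bigg|_{\varepsilon=0}\int p^{(N)}\big(x+\varepsilon f(x)\big)\rho(x)\,dx=\int p^{(N+1)}(x)f(x)\rho(x)\,dx .$$

The Hankel matrix that defines $r_{N+1}(f\rho\,dx)$ is thus an entrywise limit of difference quotients of matrices of rank at most $r$. Its rank is at most $2r$. By Lemma A.1, $f\rho$ agrees almost everywhere with a piecewise polynomial.

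On $B$, the function $\rho$ is a positive polynomial and $f$ is continuous. So $f$ is continuously differentiable on the interior of $B$ outside a finite set, and the same holds for $a$ on $J$. By Lemma 5.1, $a$ is affine on each of the finitely many remaining intervals. □

## 6 Examples

In the first three examples, $a(z)=z^++\frac1{100}\min\{z,0\}$. On a bounded set, $\max\{x_1,x_2\}=x_2+(x_1-x_2)^+$ is computed by one hidden layer of two neurons.

**Example 6.1 (One neuron is not enough)** Let $Z_0$ be uniform on the unit ball of $\mathbb R^3$. Its projection on any unit vector has density $\frac34(1-y^2)$ on $[-1,1]$. By Lemma 3.1 (iii) and Theorem 3.1, every network with $d_1=1$ has a piecewise polynomial $\mathbf F$, whatever its depth. The ball is not a finite union of polytopes, so two neurons cannot be replaced by one in Theorem 2.1 (iii).

The failure with two neurons can be seen explicitly. For $|y|<1/\sqrt2$, the density of the maximum of the first two coordinates is

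$$\frac3{2\pi}\left[(1-y^2)\left(\frac\pi2+\arcsin\frac{y}{\sqrt{1-y^2}}\right)+y\sqrt{1-2y^2}\right].$$

It vanishes to order $3/2$ at $y=-1/\sqrt2$, so it is not piecewise polynomial.

**Example 6.2 (An input without a density)** With probability $\frac12$, let $Z_0$ be uniform on $[0,1]^2$. Otherwise let $Z_0=(X,X)$, where $X$ has density $3x^2$ on $[0,1]$. This distribution is polyhedral of order three. For the maximum of the two coordinates, $\mathbf F(y)=\frac12(y^2+y^3)$ on $[0,1]$. The degree equals the order and exceeds the input dimension.

**Example 6.3 (Atoms)** Let $Z_0$ be uniform on $[0,1]$, and let $G(x)=a(x-\frac12)-\frac1{100}a(x)$. Then $G=-\frac1{200}$ on $[0,\frac12]$, and $\mathbf F$ has a jump of size $\frac12$ at that value.

**Example 6.4 (The role of Assumption 2.1)** If $\mu$ has finite support, then $\mathbf F$ is a step function for every activation function. If $a$ is affine, then the ball of Example 6.1 satisfies Theorem 2.1 (i) but not (iv). Finally, let $a(z)=\min\{z^+,1\}$ and let $Z_0$ be a Poisson variable. Every neuron of the first layer takes finitely many values, so every $\mathbf F$ is a step function, although $\mu$ is not polyhedral. Hence none of the three parts of Assumption 2.1 can simply be omitted.

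## A Spline preliminaries

This appendix gives the version of Kronecker's theorem on Hankel matrices of finite rank that is used in Sections 4 and 5. For projections of polytopes, the same matrices appear in Gravin et al. (2012) and Kohn et al. (2020).

**Definition A.1** *For a compactly supported measure $\nu$ on $\mathbb R$ and an integer $N\ge0$, let*

$$u_k=u_k(\nu):=\int\frac{d^N}{dy^N}\big(y^k\big)\,d\nu(y),\qquad k\ge0. \tag{A.1}$$

*The Hankel rank $r_N(\nu)$ is the rank of the infinite matrix $(u_{i+j})_{i,j\ge0}$.*

**Lemma A.1** *The rank $r:=r_N(\nu)$ is finite if and only if $\nu$ is a spline of degree at most $N$. In that case, the polynomials $q=\sum_iq_iy^i$ satisfying*

$$\sum_iq_iu_{i+k}=0\qquad\text{for all }k\ge0 \tag{A.2}$$

*are the multiples of a monic polynomial $q_\nu$ of degree $r$. The complex roots of $q_\nu$ are exactly the knots of $\nu$, and each has multiplicity at most $N+1$. The matrix $(u_{i+j})_{0\le i,j<r}$ is invertible.*

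**Proof.** Let $T:=(-1)^N\partial^N\nu$, so that $u_k=\langle T,y^k\rangle$. The support of $T$ is finite exactly when $\nu$ is a spline of degree at most $N$, and it is then the set of knots.

The Hankel matrix represents the bilinear form $(p,q)\mapsto\langle T,pq\rangle$ on $\mathbb R[y]$, whose kernel is given by (A.2). A compactly supported distribution with vanishing moments is zero. So the kernel is the ideal $\{q\mid qT=0\}$, and $r$ is its codimension.

If $r$ is finite, this ideal has a monic generator $q_\nu$ of degree $r$, and the support of $T$ lies in the zero set of $q_\nu$. Conversely, suppose that $T$ has finite support. Since its order as a distribution is at most $N$, it is annihilated by $\prod_{\kappa\in\operatorname{supp}T}(y-\kappa)^{N+1}$. Then $r$ is finite and $q_\nu$ divides this product, which proves the assertions on the roots.

Finally, the form is nondegenerate on $\mathbb R[y]/(q_\nu)$, which has the basis $1,y,\dots,y^{r-1}$. □

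**Property A.1** (i) *For real $c$ and $c'$, $r_N(c\nu+c'\nu')\le r_N(\nu)+r_N(\nu')$.*

(ii) *A Dirac mass has Hankel rank at most $N+1$.*

(iii) *If all moments of $\nu_n$ converge to those of $\nu$ and $r_N(\nu_n)\le r$ for all $n$, then $r_N(\nu)\le r$.*

**Proof.** The Hankel matrix is linear in the measure, which gives (i). Part (ii) follows from Lemma A.1. For (iii), the vanishing of all minors of size $r+1$ passes to entrywise limits. □
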